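# Exact Rates of Approximation of Nonlinear Functionals by ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Fan, Chen and Zhou proved that a functional on $L^p([-1,1]^s)$ with Hölder exponent $\lambda\le1$ is approximated on the unit ball of $C^\beta$ by deep ReLU networks with $M$ weights at the rate $(\log M/\log\log M)^{-\beta\lambda/s}$. We determine the exact order of the error for all $\lambda>0$, $\beta>0$, $s\ge1$ and $1\le p<\infty$. One hidden layer attains this order, and no depth improves it. If $\lambda\le p$ or $p\ge2$, the order is $(\log M)^{-\beta\lambda/s}$. In all other cases the exponent is strictly larger and depends on $p$. It then changes form at $\beta/s=1-1/p$, where a power of $\log\log M$ is unavoidable.

## 1 Introduction

The approximation of functions of finitely many variables by neural networks is now well developed. Shallow networks converge at dimension-free rates under Fourier conditions [3, 7], and nearly matching upper and lower bounds are known for deep ReLU networks on smoothness classes [21].

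In functional data analysis and operator learning, the input is itself a function. Mhaskar and Hahm [14] obtained logarithmic rates for continuous functionals using smooth activations. They also proved nearly matching lower bounds in $L^2$ for methods that depend continuously on the target. Song, Fan, Chen and Zhou [17, Theorem 2] treated the ReLU. For a functional on $L^p([-1,1]^s)$ with Hölder exponent $\lambda\in(0,1]$, their networks have $M$ nonzero weights, depth $O((\log M/\log\log M)^2)$, and error
$$
O\big((\log M/\log\log M)^{-\beta\lambda/s}\big) \tag{1}
$$
on the unit ball of $C^\beta$.

Logarithmic upper bounds for functionals with higher Fréchet derivatives followed in [18]. Lower bounds on network size were proved by Lanthaler and Stuart [11] and Lanthaler [10]. For integer $\lambda$ and input sets containing $n$-dimensional cubes of side $n^{-a}$, Kovachki, Lanthaler and Mhaskar [9] bounded the continuous and sampling widths below by $c(\log M)^{-(a+1)\lambda}$. These results show that the decay is logarithmic, but they do not identify its order.

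In this paper we find the order for all values of the parameters. Under the hypotheses of [17], we remove the factor $\log\log M$ from (1), reduce the depth to one, and prove optimality among networks of every depth. Our main finding is that the exponent $\beta\lambda/s$ ceases to be correct when $p<\min\{\lambda,2\}$. For example, for functionals on $L^1$ with a Lipschitz derivative, the exact order is $(\log M)^{-2\beta/s-1}$. This is a quantitative counterpart of the classical absence of smooth bump functions on $L^p$, $p<2$; see [4].

For the upper bound we replace the input by a sparse, unbiased, random quantization. It may be far from the input in norm, but it changes the mean value of a smooth functional very little. The proof combines Maurey's sampling idea [15], Lindeberg's replacement method, extrapolation in the sample size as used for bias reduction in [8], and Barron's theorem. The lower bound uses the VC-dimension argument of [21]. For inputs of low smoothness it needs a family of test functionals built from random codes. That regime resembles Kashin's small-smoothness phenomenon for Kolmogorov widths [6].

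Section 2 defines the networks and Section 3 states the results. Section 4 proves three propositions and derives the theorems from them. Section 5 is a discussion, and two lemmas on wavelets are proved in the Appendix.

## 2 Definition of functional neural networks

Let $\Omega=[-1,1]^s$, $1\le p<\infty$ and $L^p=L^p(\Omega)$. We write $t'$ for the exponent conjugate to $t$, and $|\cdot|_t$ for the vector $t$-norm. The ReLU $\sigma(u)=\max\{u,0\}$ acts on vectors coordinatewise.

**Definition 1** (Parametric functional net [16, 17]). Let $v_1,\dots,v_d\in L^{p'}$ be linearly independent, and put $y_i(f)=\int_\Omega fv_i$. A network with $J$ hidden layers is a functional
$$
\Theta(f)=\mathbf a^{\top}\sigma\big(W_J\cdots\sigma(W_1y(f)+\mathbf b_1)\cdots+\mathbf b_J\big).
$$
Its *size* is the total number of nonzero entries of $\mathbf a$, the matrices $W_j$ and the vectors $\mathbf b_j$.

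In our upper bounds the $v_i$ do not depend on the target. In our lower bound they may, and the weights are unrestricted.

## 3 Main results on rates of approximation

### 3.1 Assumptions on the target functional

Write $\lambda=k+\theta$ with an integer $k\ge0$ and $0<\theta\le1$, and put
$$
r=\min\{\max\{\lambda,1\},2\}.
$$
For a $k$ times Fréchet differentiable function $F$ on a normed space, let
$$
[F]_\lambda=\sup_{f\ne g}\frac{\|D^kF(f)-D^kF(g)\|}{\|f-g\|^{\theta}}.
$$
The class $\mathcal F_\lambda$ consists of all $F:L^p\to\mathbb R$ with $[F]_\lambda\le1$ and $\|D^lF(0)\|\le1$ for $0\le l\le k$. For $\lambda\le1$, the multiples of its members are exactly the functionals of [17, Theorem 2]. Taylor's formula gives
$$
\Big|F(f+h)-\sum_{l=0}^k\frac1{l!}D^lF(f)[h,\dots,h]\Big|\le[F]_\lambda\|h\|^\lambda. \tag{2}
$$
For $F\in\mathcal F_\lambda$ it also gives
$$
\|D^lF(f)\|\le C_\lambda(1+\|f\|_p)^\lambda,\qquad 0\le l\le k. \tag{3}
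$$

### 3.2 General compact subsets of $L^p$

Let $K\subset L^p$ be compact. Choose $v_1,\dots,v_d$ as in Definition 1, functions $g_1,\dots,g_d\in L^p$, and sampling probabilities $\pi_1,\dots,\pi_d\in[0,1]$. Put $I=\{i:\pi_i>0\}$ and
$$
\epsilon=\sup_{f\in K}\Big\|f-\sum_{i=1}^dy_i(f)g_i\Big\|_p,\qquad
\delta=\sup_{f\in K}\Big\|\sum_{i\notin I}y_i(f)g_i\Big\|_p,
$$
$$
H=\sup_{f\in K}\sum_{i\in I}\log\big(1+\pi_i(3+|y_i(f)|)\big).
$$
The quantization error $\Delta$ can be measured in either of two ways. If $\pi_i=1$ for all $i\in I$, we may take
$$
\Delta=\max_{|c_i|\le1}\Big\|\sum_{i\in I}c_ig_i\Big\|_p. \tag{4}
$$
If $\lambda>1$, we may take
$$
\Delta=\max_{t\in\{r,\lambda\}}\ \sup_{f\in K}\Big(\sum_{i\in I}\pi_i^{1-t}\big(1+(1-\pi_i)|y_i(f)|^t\big)\|g_i\|_p^t\Big)^{1/t}. \tag{5}
$$
Finally, let $Q\ge2$ be a common upper bound for $d$, all $\|g_i\|_p$, all $\sup_K|y_i|$, and all $1/\pi_i$ with $i\in I$.

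**Theorem 1.** *Suppose $\epsilon\le1$. For every $F\in\mathcal F_\lambda$ and $M\in\mathbb N$ there is a network $\Theta$ with one hidden layer and size at most $M$ such that*
$$
\sup_{f\in K}|F(f)-\Theta(f)|\le C\big(\epsilon^{\min\{\lambda,1\}}+\delta^\lambda+\Delta^\lambda+Q^Ce^{CH}M^{-c}\big).
$$
*Here $c>0$ is absolute, and $C$ depends only on $\lambda$ and $\sup_K\|f\|_p$.*

### 3.3 The Hölder ball

Let $K_\beta$ be the unit ball of $C^\beta(\Omega)$, $\beta>0$. As in [17], the derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Thus $C^\beta=W^{\beta,\infty}$ for integer $\beta$. Define
$$
E_M=\sup_{F\in\mathcal F_\lambda}\ \inf_{\operatorname{size}(\Theta)\le M}\ \sup_{f\in K_\beta}|F(f)-\Theta(f)|,
$$
and let $E_M^{(1)}$ be the same quantity for networks with one hidden layer. With $\alpha=\beta/s$, put
$$
\rho(n)=\begin{cases}
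n^{-\alpha}, & \text{(i) } p\ge r,\\
n^{-\alpha-1/p+1/r}, & \text{(ii) } p<r,\ \alpha>1/p',\\
n^{-\alpha p'/r'}, & \text{(iii) } p<r,\ \alpha<1/p',\\
n^{-1/r'}\log n, & \text{(iv) } p<r,\ \alpha=1/p',\ \beta\notin\mathbb N,\\
n^{-1/r'}\sqrt{\log n}, & \text{(v) } p<r,\ \alpha=1/p',\ \beta\in\mathbb N.
\end{cases}
$$

**Theorem 2.** *Let $s\in\mathbb N$, $1\le p<\infty$ and $\beta,\lambda>0$. There are $c,C,M_0>0$, depending only on these parameters, such that*
$$
c\,\rho(\log M)^\lambda\le E_M\le E_M^{(1)}\le C\,\rho(\log M)^\lambda,\qquad M\ge M_0.
$$

The whole range of (1) lies in case (i). In cases (ii)–(v), the error is smaller than $(\log M)^{-\beta\lambda/s}$ by a power of $\log M$.

## 4 Approximation by random quantization and ReLU networks

The constants $c,C$ may change from line to line. They never depend on $M$, $n$, the dimension $d$ or the target.

### 4.1 Discretizing functions into random vectors

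We begin with an inequality of Rosenthal type. It holds in every normed space, although the corresponding bound for $\mathbb E\|\sum_i\xi_i\|^\lambda$ does not.

**Lemma 1.** *Let $\lambda>1$. Let $R$ be a function on a normed space with $[R]_\lambda\le1$ and $D^lR(0)=0$ for $0\le l\le k$. If $\xi_1,\dots,\xi_m$ are independent, centered and finitely valued, then*
$$
\Big|\mathbb E R\Big(\sum_i\xi_i\Big)\Big|\le C_\lambda\varrho^\lambda,\qquad
\varrho=\max_{t\in\{r,\lambda\}}\Big(\sum_i\mathbb E\|\xi_i\|^t\Big)^{1/t}.
$$

*Proof.* The case $\varrho=0$ is trivial. Replacing $R$ by $\varrho^{-\lambda}R(\varrho\,\cdot)$ and $\xi_i$ by $\xi_i/\varrho$, we may assume $\varrho=1$.

Let $\phi:\mathbb R\to\mathbb R$ satisfy $[\phi]_\lambda\le1$. By (2), its Taylor polynomial of degree $k$ at $0$ is bounded on $[-1,1]$ by $1+\sup_{[-1,1]}|\phi|$. The coefficients obey the same bound up to a constant. Also $u^l\le u^r+u^\lambda$ for $u\ge0$ and $2\le l\le k$. Hence
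$$
|\phi(u)-\phi(0)-u\phi'(0)|\le C(u^r+u^\lambda)\Big(1+\sup_{[-1,1]}|\phi|\Big),\qquad u\ge0. \tag{6}
$$

Put
$$
R_i(x)=\mathbb ER(x+\xi_1+\dots+\xi_i),\qquad b_i=1+\sup_x\frac{|R_i(x)|}{(1+\|x\|)^\lambda}.
$$
Then $[R_i]_\lambda\le1$, and $b_0\le2$ by (2). For $h\ne0$, apply (6) to $\phi(u)=R_{i-1}(x+uh/\|h\|)$. This gives
$$
|R_{i-1}(x+h)-R_{i-1}(x)-DR_{i-1}(x)[h]|\le C(\|h\|^r+\|h\|^\lambda)\,b_{i-1}(2+\|x\|)^\lambda.
$$
Take $h=\xi_i$ and average. The linear term vanishes, so
$$
b_i\le\big(1+C\,\mathbb E(\|\xi_i\|^r+\|\xi_i\|^\lambda)\big)b_{i-1}.
$$
Therefore $|R_m(0)|\le b_m\le2e^{2C}$. ∎

We now work in the setting of Theorem 1. Let $B$ be the convolution of the hat function $\sigma(1-|u|)$ with an even smooth probability density supported in $[-1,1]$. Then $B$ is smooth, nonnegative and supported in $[-2,2]$, and
$$
\sum_{\nu\in\mathbb Z}B(u-\nu)=1,\qquad\sum_{\nu\in\mathbb Z}\nu B(u-\nu)=u.
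$$
For $y\in[-Q,Q]^d$, take independent variables $\zeta_i\in\{0,1\}$ and $\nu_i\in\mathbb Z$, $i\in I$, with $\mathbb P(\zeta_i=1)=\pi_i$ and $\mathbb P(\nu_i=\nu)=B(y_i-\nu)$. Set
$$
Y=\sum_{i\in I}\frac{\zeta_i\nu_i}{\pi_i}g_i,\qquad w(y)=\sum_{i\notin I}y_ig_i.
$$
Then $|\nu_i-y_i|\le2$ and $\mathbb EY=\sum_{i\in I}y_ig_i$.

Let $Y_\tau$ be the mean of $\tau$ independent copies of $Y$. Let $\gamma_1,\dots,\gamma_{k+1}$ solve the Vandermonde system
$$
\sum_\tau\gamma_\tau=1,\qquad\sum_\tau\gamma_\tau\tau^{-l}=0\quad(1\le l\le k). \tag{7}
$$
Define
$$
\mathcal T(g,y)=\sum_{l=0}^k\frac1{l!}D^lF(g)[w(y),\dots,w(y)],\qquad
G(y)=\sum_{\tau=1}^{k+1}\gamma_\tau\,\mathbb E\,\mathcal T(Y_\tau,y).
$$

**Proposition 1.** *For $F\in\mathcal F_\lambda$ and $f\in K$,*
$$
|F(f)-G(y(f))|\le C\big(\epsilon^{\min\{\lambda,1\}}+\delta^\lambda+\Delta^\lambda\big).
$$

*Proof.* Write $y=y(f)$, $\tilde f=\sum_{i\le d}y_ig_i$ and $X_\tau=Y_\tau-\mathbb EY$. We have $|F(f)-F(\tilde f)|\le C\epsilon^{\min\{\lambda,1\}}$, by definition if $\lambda\le1$ and by (3) otherwise. Since $Y_\tau+w(y)=\tilde f+X_\tau$, (2) gives
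$$
|\mathcal T(Y_\tau,y)-F(\tilde f+X_\tau)|\le\delta^\lambda.
$$
It remains to compare $\sum_\tau\gamma_\tau\mathbb EF(\tilde f+X_\tau)$ with $F(\tilde f)$.

For $1\le l\le k$, expand $\mathbb ED^lF(\tilde f)[X_\tau,\dots,X_\tau]$ in the $\tau$ copies. Group the terms by the partition of $\{1,\dots,l\}$ that records which copies coincide. A partition with a singleton contributes zero. Any other partition has $m\le l/2$ blocks, and contributes $\tau^{-l}\tau(\tau-1)\cdots(\tau-m+1)$ times a number independent of $\tau$. The expectation is thus a linear combination of $\tau^{-1},\dots,\tau^{-k}$. By (7),
$$
\sum_\tau\gamma_\tau\mathbb EF(\tilde f+X_\tau)-F(\tilde f)=\sum_\tau\gamma_\tau\mathbb ER(X_\tau),
$$
where $R$ is the remainder of the Taylor polynomial of degree $k$ at $\tilde f$.

In case (4), $\|X_\tau\|_p\le2\Delta$, and (2) finishes the proof. In case (5), $Y-\mathbb EY$ is the sum of the independent centered variables
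$$
\xi_i=\Big(\frac{\zeta_i}{\pi_i}(\nu_i-y_i)+\Big(\frac{\zeta_i}{\pi_i}-1\Big)y_i\Big)g_i.
$$
For $t\ge1$ we have $\mathbb E(\zeta_i/\pi_i)^t=\pi_i^{1-t}$ and $\mathbb E|\zeta_i/\pi_i-1|^t\le2\pi_i^{1-t}(1-\pi_i)$. Hence $\sum_i\mathbb E\|\xi_i\|_p^t\le C\Delta^t$ for $t\in\{r,\lambda\}$. Passing to $X_\tau$ multiplies this sum by $\tau^{1-t}\le1$. Lemma 1 gives $|\mathbb ER(X_\tau)|\le C\Delta^\lambda$. ∎

### 4.2 Constructing networks with one hidden layer

For a function $\Psi$ on $[-Q,Q]^d$, let
$$
\|\Psi\|_{\mathcal A}=\inf\Big\{\int(1+|\omega|_1)^2\,d|\mu|(\omega):\ \Psi(y)=\int e^{\mathrm i\omega\cdot y}d\mu(\omega)\text{ on }[-Q,Q]^d\Big\}.
$$
Convolution of measures shows that this norm is submultiplicative. Fourier inversion gives $\|B(y_i-\nu)\|_{\mathcal A}\le c_B$ for an absolute constant $c_B\ge1$. It also gives $\|y_i\|_{\mathcal A}\le CQ$, since $y_i=Q\phi(y_i/Q)$ on the cube for a fixed $\phi\in C_c^\infty(\mathbb R)$.

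The next lemma is a form of Barron's theorem [3, 7].

**Lemma 2.** *For real $\Psi$ and $W\in\mathbb N$, some linear combination of $W$ functions $\sigma(a\cdot y+b)$ approximates $\Psi$ uniformly on $[-Q,Q]^d$ within $CQ^2\|\Psi\|_{\mathcal A}\sqrt{d/W}$.*

*Proof.* Rescaling to $[-1,1]^d$ multiplies the norm by at most $Q^2$, so assume $Q=1$. Taking real parts writes $\Psi$ as an integral against $|\mu|$ of functions $\phi(a\cdot y)$, where $|a|_1\le1$ and $\phi(u)=\cos(|\omega|_1u+\vartheta)$. On $[-1,1]$,
$$
\phi(u)=\phi(-1)\sigma(1)+\phi'(-1)\sigma(u+1)+\int_{-1}^1\phi''(b)\sigma(u-b)\,db.
$$
Hence $\Psi(y)=V\,\mathbb E[\pm\sigma(a\cdot y+b)]$ for a random sign and a random pair with $|a|_1,|b|\le1$, where $V\le C\|\Psi\|_{\mathcal A}$.

Take $W$ independent samples. By symmetrization and contraction [12, Lemma 6.3 and Theorem 4.12], the expected uniform error of their mean is at most
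$$
\frac{4V}{W}\,\mathbb E\Big|\sum_{m\le W}\varepsilon_m(a_m,b_m)\Big|_1\le4V\sqrt{2(d+1)/W},
$$
where the $\varepsilon_m$ are independent uniform signs. ∎

**Proposition 2.** *There is a network $\Theta$ with one hidden layer and size at most $M$ such that $|G(y(f))-\Theta(f)|\le CQ^Ce^{CH}M^{-c}$ on $K$.*

*Proof.* Every possible value $g$ of $Y_\tau$ has $\|g\|_p\le2Q^4$. By (3), $\mathcal T(g,\cdot)$ is then a polynomial of degree at most $k$ whose coefficients have absolute sum at most $CQ^C$. Its supremum on the cube and its $\mathcal A$-norm are therefore at most $CQ^C$. In particular the zero network suffices if $M<d+2$, so assume $M\ge d+2$.

*Step 1. We discard unlikely outcomes.* Fix $\tau$, and index the variables of the $\tau$ copies by $e\in I\times\{1,\dots,\tau\}$. Let $i(e)$ be the first component of $e$, and put
$$
\Gamma=\sum_e\zeta_e\log(2+|\nu_e|).
$$
For $y=y(f)$ with $f\in K$, independence gives
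$$
\mathbb E\exp\Gamma\le\prod_{i\in I}\big(1+\pi_i(3+|y_i|)\big)^\tau\le\exp(\tau H).
$$
For $T\ge0$, let $G_\tau(y)=\mathbb E[\mathbf 1_{\Gamma\le T}\,\mathcal T(Y_\tau,y)]$. By Markov's inequality, on $y(K)$ this differs from $\mathbb E\mathcal T(Y_\tau,y)$ by at most $CQ^C\exp(\tau H-T)$.

*Step 2. We bound the norm of $G_\tau$.* The law of $Z=\{e:\zeta_e=1\}$ does not depend on $y$. The set $Z$ and the vector $\nu=(\nu_e)_{e\in Z}$ determine both $\Gamma$ and the value $g_{Z,\nu}$ of $Y_\tau$. Hence
$$
G_\tau(y)=\mathbb E_Z\sum_{\nu:\ \Gamma\le T,\ |\nu|_\infty\le Q+2}\mathcal T(g_{Z,\nu},y)\prod_{e\in Z}B(y_{i(e)}-\nu_e).
$$
Choose an absolute $\kappa\ge2$ with $c_B\sum_{\nu\in\mathbb Z}(2+|\nu|)^{-\kappa}\le1$. For every $Z$,
$$
\sum_{\nu:\,\Gamma\le T}c_B^{|Z|}\le\exp(\kappa T)\sum_{\nu\in\mathbb Z^Z}\prod_{e\in Z}c_B(2+|\nu_e|)^{-\kappa}\le\exp(\kappa T).
$$
Thus $\|G_\tau\|_{\mathcal A}\le CQ^C\exp(\kappa T)$.

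*Step 3. We pass to a network.* Apply Lemma 2 to $\sum_\tau\gamma_\tau G_\tau$ with $W=\lfloor M/(d+2)\rfloor$. The network has size at most $M$, and the total error is at most
$$
CQ^C\big(e^{(k+1)H-T}+e^{\kappa T}M^{-1/2}\big).
$$
Take $T=(\log M)/(4\kappa)$. ∎

### 4.3 Constructing functionals that are hard to approximate

For $\Psi:\mathbb R^d\to\mathbb R$, let
$$
\|\Psi\|_{\lambda,t}=[\Psi]_\lambda+\max_{0\le l\le k}\sup_z\|D^l\Psi(z)\|,
$$
where $\mathbb R^d$ carries the norm $|\cdot|_t$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\Phi(z)=\chi(|z|_r^r)$. Then
$$
\|\Phi\|_{\lambda,t}\le\|\Phi\|_{\lambda,r}\le C_\lambda,\qquad1\le t\le r. \tag{8}
$$
Indeed, $|z|_r^r$ is Lipschitz if $\lambda\le1$, and is the squared Euclidean norm if $\lambda\ge2$. If $1<\lambda<2$, its gradient $(r\operatorname{sgn}(z_i)|z_i|^{r-1})_i$ is $(r-1)$-Hölder from $|\cdot|_r$ to $|\cdot|_{r'}$, with constant at most $2r$. The chain rule gives (8) on $\{|z|_r<2\}$. This suffices because $\Phi$ vanishes for $|z|_r\ge1$.

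In the following lemma, $au$ denotes the coordinatewise product.

**Lemma 3.** *Let $1<t<r$. There are $c_1,C>0$, depending only on $\lambda$ and $t$, with the following property. Let $n\in\mathbb N$, $d\le n^{t'/r'}$, and let $a\in(0,\infty)^d$ satisfy $|a|_2\le c_1n^{-1/2}|a|_1$. Put $\varrho=n^{-1/r'}|a|_1$. Then there are $u^1,\dots,u^{2^n}\in\{\pm1\}^d$ and, for each $S\subset\{1,\dots,2^n\}$, a function $\Psi_S$ with $\|\Psi_S\|_{\lambda,t}\le C$, such that $\Psi_S(z/\varrho)=\mathbf 1_S(m)$ whenever*
$$
|z-au^m|_1\le|a|_1/8,\qquad|z|_2\le c_1n^{-1/2}|a|_1. \tag{9}
$$

*Proof.* By homogeneity assume $\varrho=1$.

*Step 1. We choose the code.* Take all entries of the $u^m$ to be independent uniform signs. By Hoeffding's inequality, the condition
$$
u^{m}\cdot(au^{\tilde m})\le|a|_1/8\qquad\text{for all }m\ne\tilde m \tag{10}
$$
fails with probability at most $4^n\exp(-n/(128c_1^2))$. This is below $1/4$ for small $c_1$.

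Let $b\in\{r',t'\}$, so that $2\le b<\infty$. If $X$ is a sum of $\mu$ independent signs, then $V=|X|^b/(4\mu^{b-1})\le X^2/(4\mu)$. The tail bound $\mathbb P(|X|>x\sqrt\mu)\le2e^{-x^2/2}$ gives
$$
\mathbb Ee^V\le1+\mathbb E(Ve^V)\le1+C\mu^{1-b/2}.
$$
A sum of $d$ independent copies of $V$ therefore exceeds $Cd\mu^{1-b/2}+4n\mu$ with probability at most $e^{-4n\mu}$.

There are at most $4^{n\mu}$ signed sums of $\mu$ distinct vectors $u^m$, and $2\sum_{\mu\ge1}(4e^{-4})^{n\mu}<1/4$. So we can fix a code that satisfies (10) and for which every such sum, for every $\mu$ and both $b$, has $b$-norm at most $C(d^{1/b}\mu^{1/2}+n^{1/b}\mu)$.

Put $\ell_m(z)=4n^{-1/r'}u^m\cdot z$. Let $\ell^*_\mu(z)$ be the $\mu$-th largest of the numbers $|\ell_m(z)|$, and zero if $\mu>2^n$. Hölder's inequality gives
$$
\ell_\mu^*(z)\le C_1n^{-1/r'}\big(d^{1/b}\mu^{-1/2}+n^{1/b}\big)|z|_{b'}, \tag{11}
$$
with $C_1$ independent of $c_1$.

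*Step 2. We define the functions.* Taking $b=r'$ and $\mu=d$ in (11) gives $\ell_d^*(z)\le2C_1|z|_r$. So at each point of the ball
$$
U=\{z:|z|_r<1/(2C_1)\},
$$
fewer than $d$ indices satisfy $\ell_m(z)>1$.

Taking $b=t'$ gives $\ell_\mu^*(h)\le C_1(\mu^{-1/2}+n^{1/t'-1/r'})|h|_t$. Fix an integer $L\ge k+3$ with $L(1/r'-1/t')\ge t'/r'$. Then
$$
\sum_{\mu\le d}\ell^*_\mu(h)^L\le C|h|_t^L. \tag{12}
$$
Define
$$
\Xi(z)=\sum_{m\in S}\sigma(\ell_m(z)-1)^L,\qquad\Psi_S(z)=\big(1-\chi(\Xi(z))\big)\,\Phi(4C_1z).
$$
For $z\in U$ and $1\le l\le k+1$, fewer than $d$ terms contribute to $D^l\Xi(z)$. By Hölder's inequality and (12),
$$
|D^l\Xi(z)[h_1,\dots,h_l]|\le C\,\Xi(z)^{1-l/L}\,|h_1|_t\cdots|h_l|_t.
$$
The derivatives of $\chi$ vanish on $[1,\infty)$. Hence $1-\chi(\Xi)$ and its derivatives up to order $k+1$ are bounded by $C$ on the convex set $U$. With (8), the product rule bounds the norm of $\Psi_S$ on $U$. The support of $\Psi_S$ has $|\cdot|_t$-distance at least $1/(4C_1)$ from the complement of $U$. Therefore $\|\Psi_S\|_{\lambda,t}\le C$.

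*Step 3. We compute the values.* Let $z$ satisfy (9). Then $\ell_m(z)\ge7/2$, and (10) gives $\ell_{\tilde m}(z)\le1$ for $\tilde m\ne m$. So $1-\chi(\Xi(z))=\mathbf 1_S(m)$. Moreover,
$$
|z|_r\le|z|_1^{1-2/r'}|z|_2^{2/r'}\le\tfrac98c_1^{2/r'}.
$$
For small $c_1$ this is at most $1/(8C_1)$, and then $\Phi(4C_1z)=1$. ∎

We transfer these functions to $L^p$ by wavelets. Let $\psi\in C^{\lceil\beta\rceil+1}(\mathbb R^s)$ be one of the generators of a compactly supported orthonormal wavelet basis of that regularity [13]. Put $N_j=2^{js}$. Let $\Lambda_j$ index those functions $\psi_i=\psi(2^j\cdot-\mathbf m)$, $\mathbf m\in\mathbb Z^s$, that are supported in $\Omega$. Then $|\Lambda_j|\asymp N_j$ for large $j$. For $i\in\Lambda_j$, put
$$
e_i=N_j^{1/p}\psi_i,\qquad z_i(f)=N_j^{1/p'}\int f\psi_i.
$$
These systems are biorthogonal. Given a finite set $\mathcal L$ of levels, let $z(f)\in\mathbb R^d$ collect the $z_i(f)$ with $i\in\bigcup_{j\in\mathcal L}\Lambda_j$.

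**Proposition 3.** *For every large integer $n$ there are $f_1,\dots,f_{2^n}\in K_\beta$, spanning a space of dimension at most $n^C$, with the following property. For each $S\subset\{1,\dots,2^n\}$, some $F_S\in\mathcal F_\lambda$ satisfies $F_S(f_m)=c\rho(n)^\lambda\mathbf 1_S(m)$ for all $m$.*

*Proof.* It suffices to find $t$, $\varrho$ and functions $\Psi_S$ such that
$$
\|\Psi_S\|_{\lambda,t}\le C,\qquad\Psi_S(z(f_m)/\varrho)=\mathbf 1_S(m),\qquad\frac{|z(f)|_t}{\varrho}\le\frac{C\|f\|_p}{\rho(n)}. \tag{13}
$$
Since $\rho(n)\le1$, we can then take $F_S(f)=c\rho(n)^\lambda\Psi_S(z(f)/\varrho)$. Below, $c_0$ is the constant of Lemma 5 in the Appendix.

*Cases (i) and (ii).* Use a single level $j$ with $8n\le d\le Cn$. The Varshamov–Gilbert bound [20, Lemma 2.9] provides $2^n$ vectors $u^m\in\{\pm1\}^d$ with pairwise Hamming distance at least $d/8$. Put
$$
a=c_0N_j^{-\alpha-1/p},\qquad f_m=a\sum_iu_i^me_i,\qquad\varrho=ad^{1/r}/12,\qquad t=r.
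$$
By Lemma 5(b), $f_m\in K_\beta$. The points $au^m/\varrho$ are $3$-separated in $|\cdot|_r$. So the terms of $\Psi_S=\sum_{m\in S}\Phi(\cdot-au^m/\varrho)$ have supports at mutual distance at least $1$, and (8) gives the first two conditions in (13). By Lemma 5(a), $|z(f)|_r\le Cd^{\max\{1/r-1/p,\,0\}}\|f\|_p$, which gives the third.

*Case (iii).* Here $p>1$. Take $t=p$, and use the largest single level with $d\le n^{p'/r'}$. Then $d\asymp n^{p'/r'}$. Put $a_i=c_0N_j^{-\alpha-1/p}$. Since $p'>r'$, we have $|a|_2/|a|_1=d^{-1/2}=o(n^{-1/2})$. Also $|a|_1\asymp d^{1/p'-\alpha}$.

*Cases (iv) and (v).* Again $p>1$. Fix $t\in(p,r)$ and $\gamma\in(1,t'/r')$, and take $\mathcal L=\{j:n\le N_j\le n^\gamma\}$. Then $|\mathcal L|\asymp\log n$, and $d\le n^{t'/r'}$ for large $n$. For $i\in\Lambda_j$, put $a_i=c_0/N_j$ in case (iv) and $a_i=c_0|\mathcal L|^{-1/2}/N_j$ in case (v). Then $|a|_2\le Cn^{-1/2}$, while $|a|_1\asymp\log n$ and $|a|_1\asymp\sqrt{\log n}$ respectively.

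In cases (iii)–(v), Lemma 3 therefore applies for large $n$, with $\varrho=n^{-1/r'}|a|_1\asymp\rho(n)$. In cases (iii) and (iv), take $f_m=\sum_ia_iu_i^me_i$, which lies in $K_\beta$ by Lemma 5(b). In case (v), take the function that Lemma 5(c) provides for $u=u^m$. In each case $z(f_m)$ satisfies (9) for large $n$. Lemma 5(a) gives the last condition in (13). ∎

### 4.4 Proof of the main results

*Proof of Theorem 1.* Add the estimates of Propositions 1 and 2. ∎

*Proof of Theorem 2, upper bound.* Use the expansion $f=\sum_j\sum_{i\in I_j}x_i(f)\varphi_i$ of Lemma 4 in the Appendix. Let $n=N_{j_0}$ be large, and let $j_1\ge j_0$ be least with $N_{j_1}^{-\alpha}\le\rho(n)$. Then $j_1\le C\log n$.

We apply Theorem 1 to the levels $j\le(k+1)j_1$, with
$$
y_i=x_i/\eta_j,\qquad g_i=\eta_j\varphi_i\qquad(i\in I_j).
$$
The steps $\eta_j$ and the probabilities $\pi_i$ are chosen in three ranges.

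*High levels, $j>j_1$.* Take $\eta_j=1$ and $\pi_i=0$. Lemma 4 gives $\delta\le C\rho(n)$ and $\epsilon\le C\rho(n)^{k+1}$. Hence $\epsilon\le1$ for large $n$, and $\epsilon^{\min\{\lambda,1\}}\le C\rho(n)^\lambda$.

*Low levels, $j\le j_0$.* Take $\eta_j=(N_j/n)^{\alpha+1}$ and $\pi_i=1$. These levels contribute to $H$ at most
$$
C\sum_{j\le j_0}N_j\log\big(4+(n/N_j)^{\alpha+1}\big)\le Cn.
$$
In case (i) we have $j_1=j_0$, and (4) gives $\Delta\le C\sum_{j\le j_0}\eta_jN_j^{-\alpha}\le Cn^{-\alpha}$. In the other cases we use (5). For $t\in\{r,\lambda\}$, the low levels contribute to $\Delta$ at most
$$
C\Big(\sum_{j\le j_0}N_j\big(n^{-\alpha-1}N_j^{1/p'}\big)^t\Big)^{1/t}\le Cn^{-\alpha-1/p+1/r}\le C\rho(n).
$$

*Middle levels, $j_0<j\le j_1$, in cases (ii)–(v).* Put $A_j=N_j^{1/p'-\alpha}$ and $A=\sum_{j=j_0}^{j_1}A_j$. Take
$$
\pi_i=\frac{nA_j}{AN_j}\le1,\qquad
\eta_j=\eta=\begin{cases}1&\text{in cases (ii)–(iv)},\\A^{-1/2}&\text{in case (v)}.\end{cases}
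$$
In case (ii), $A\le Cn^{1/p'-\alpha}$. In case (iii), $N_{j_1}\le Cn^{p'/r'}$, so $A\le Cn^{(1-\alpha p')/r'}$. In cases (iv) and (v), $A\le C\log n$. Thus in every case
$$
\eta An^{-1/r'}\le C\rho(n). \tag{14}
$$
Since $\|\varphi_i\|_p\le CA_j/N_j$, we have $\|g_i\|_p/\pi_i\le C\eta A/n$. Moreover, summing over the middle levels,
$$
\sum_i\pi_i\big(1+y_i(f)^2\big)\le Cn,\qquad f\in K_\beta.
$$
This follows from $|x_i|\le1$ in cases (ii)–(iv), and from (15) in case (v). So these levels contribute at most $Cn$ to $H$. Their contribution to (5) is at most
$$
\frac{C\eta A}{n}\Big(\sum_i\pi_i(1+|y_i|^t)\Big)^{1/t}.
$$
For $t=r\le2$, this is at most $C\eta An^{-1/r'}$. For $t=\lambda>2$, the bound $|y_i|\le1/\eta$ gives $CAn^{-1/\lambda'}$. This too is at most $C\eta An^{-1/r'}$, because $1/\lambda'>1/r'$ and $1/\eta\le C\sqrt{\log n}$. By (14), $\Delta\le C\rho(n)$.

In all cases $H\le Cn$, and we may take $Q\le n^C$. Theorem 1 yields
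$$
E_M^{(1)}\le C\big(\rho(n)^\lambda+e^{Cn}M^{-c}\big).
$$
Let $n$ be the largest $N_j$ not exceeding $c'\log M$, with $c'$ so small that $e^{Cn}M^{-c}\le M^{-c/2}$. Since $\rho(n)\asymp\rho(\log M)$, the upper bound follows. ∎

*Proof of Theorem 2, lower bound.* We use the Goldberg–Jerrum bound [2, Theorem 8.4]: a family of classifiers with $w$ real parameters, computed by at most $T$ arithmetic operations and comparisons, has VC dimension at most $4w(T+2)$.

Apply Proposition 3 with $n=\lceil5\log_2M\rceil$, and let $V$ be the span of the $f_m$. In a network of size at most $M$, at most $M$ neurons have a nonzero outgoing weight, and the others can be deleted. Order the remaining neurons by layer. On $V$, each is the ReLU of an affine function of the earlier neurons and of the coordinates of $f$ in a fixed basis of $V$. This holds for any depth and any $v_i$.

All these networks, restricted to $V$ and thresholded at $c\rho(n)^\lambda/2$, thus belong to a single family with $w,T\le CM(M+n^C)$. Its VC dimension is at most $CM^2(M+n^C)^2$, which is less than $2^n$ for large $M$.

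Hence some set $S$ differs from $\{m:\Theta(f_m)>c\rho(n)^\lambda/2\}$ for every network $\Theta$ of size at most $M$. Each such network differs from $F_S$ by at least $c\rho(n)^\lambda/2$ at one of the points $f_m$. Since $\rho(n)\asymp\rho(\log M)$, the proof is complete. ∎

## 5 Discussion

Theorem 2 gives the exact order of approximation on Hölder balls for every finite smoothness of the target, and shows that depth affects only the constant. The factor $\log\log M$ in (1) can always be removed under the hypotheses of [17]. A factor of that kind is necessary precisely when $p<\min\{\lambda,2\}$ and $\beta/s=1-1/p$.

Two features of the proof suggest further questions. First, the hidden weights are obtained by sampling and depend on $F$, whereas the interpolant in [17] is linear in $F$. We do not know whether linear methods attain the optimal order in all five cases. Second, as in [9, 17], regularity is assumed on all of $L^p$. The proof uses this because the random quantization may lie far from $K_\beta$. The optimal rates for functionals that are smooth only near $K_\beta$ are not determined here.

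## 6 Appendix

Recall that $N_j=2^{js}$ and $\alpha=\beta/s$. The first lemma collects standard properties of Alpert's piecewise polynomial wavelets [1].

**Lemma 4.** *There are index sets $I_j$, $j\ge0$, with $|I_j|\le CN_j$, functions $\varphi_i$, and functionals $x_i$ given by integration against linearly independent bounded functions, with the following properties. Every $f\in K_\beta$ equals $\sum_j\sum_{i\in I_j}x_i(f)\varphi_i$, with $|x_i(f)|\le1$. For all coefficients $c_i$,*
$$
\Big\|\sum_{i\in I_j}c_i\varphi_i\Big\|_p\le CN_j^{-\alpha-1/p}|c|_p.
$$
*If $\beta\in\mathbb N$, then also*
$$
\sum_jN_j^{-1}\sum_{i\in I_j}x_i(f)^2\le C,\qquad f\in K_\beta. \tag{15}
$$

*Proof.* Let $P_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $\lceil\beta\rceil$ on each of the $N_j$ dyadic subcubes of $\Omega$. Put $P_{-1}=0$. Fix orthonormal bases of the ranges of $P_0$ and $P_1-P_0$. Rescaling the second to the cubes of level $j-1$ gives an orthonormal basis $(\phi_i)_{i\in I_j}$ of the range of $P_j-P_{j-1}$.

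These functions are bounded by $CN_j^{1/2}$. Their supports have measure at most $C/N_j$ and bounded overlap. For $j\ge1$ they annihilate polynomials of degree at most $\lceil\beta\rceil$. Taylor's formula therefore gives $|\int f\phi_i|\le C_0N_j^{-\alpha-1/2}$ on $K_\beta$. Put
$$
x_i(f)=C_0^{-1}N_j^{\alpha+1/2}\int f\phi_i,\qquad\varphi_i=C_0N_j^{-\alpha-1/2}\phi_i.
$$
The series converges to $f$ in $L^2$, and it converges uniformly. All claims except (15) follow.

For integer $\beta$, extend $f$ boundedly to $W^{\beta,2}(\mathbb R^s)$ and split it at frequency $2^j$. Apply the Bramble–Hilbert estimate $\|g-P_jg\|_2\le C2^{-j(\beta+1)}|g|_{W^{\beta+1,2}}$ to the low-frequency part. This gives
$$
\|f-P_jf\|_2^2\le C\int\min\{1,(2^{-j}|\omega|_2)^{2\beta+2}\}\,|\hat f(\omega)|^2\,d\omega.
$$
Multiplying by $4^{j\beta}$ and summing yields $\sum_j4^{j\beta}\|(P_j-P_{j-1})f\|_2^2\le C$, which is (15). ∎

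The second lemma concerns the system $e_i,z_i$ of Section 4.3. The counting argument in part (a) is familiar from greedy approximation [19].

**Lemma 5.** *The following hold for a sufficiently small $c_0>0$, with constants independent of $\mathcal L$.*

*(a) $|z(f)|_t\le C\|f\|_p$ if $|\mathcal L|=1$ and $t=p$, or if $1<p<t$.*

*(b) If $|\mathcal L|=1$ or $\beta\notin\mathbb N$, then $\sum_ic_ie_i\in K_\beta$ whenever $|c_i|\le c_0N_j^{-\alpha-1/p}$ for $i\in\Lambda_j$, $j\in\mathcal L$.*

*(c) Let $\beta=s/p'\in\mathbb N$ and fix $\gamma>1$. Let $\mathcal L=\{j:n\le N_j\le n^\gamma\}$ and $a_i=c_0|\mathcal L|^{-1/2}/N_j$ for $i\in\Lambda_j$. For large $n$ there is a space $V$ of dimension at most $n^C$ such that, for each $u\in\{\pm1\}^d$, some $f\in K_\beta\cap V$ satisfies*
$$
|z(f)-au|_1\le|a|_1/8,\qquad|z(f)|_2\le Cn^{-1/2}.
$$

*Proof.* (a) For one level, apply Hölder's inequality on each support and use bounded overlap. For several levels, let $\Lambda$ be any set of $\mu$ indices, and let $j(i)$ be the level of $i$. Since $N_j^{1/p'}$ grows geometrically, we have pointwise
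$$
\Big(\sum_{i\in\Lambda}N_{j(i)}^{1/p'}|\psi_i|\Big)^{p'}\le C\sum_{i\in\Lambda}N_{j(i)}\mathbf 1_{\operatorname{supp}\psi_i}.
$$
The right side has integral at most $C\mu$. Hence $\sum_{i\in\Lambda}|z_i(f)|\le C\mu^{1/p'}\|f\|_p$. The $\mu$-th largest $|z_i(f)|$ is thus at most $C\mu^{-1/p}\|f\|_p$, and the $t$-th powers are summable.

(b) The part $h_j$ of the sum at level $j$ has derivatives of each order $l\le\lceil\beta\rceil$ bounded by $Cc_02^{j(l-\beta)}$. Put $\vartheta=\beta-\lceil\beta\rceil+1$. Over a distance $x$, the derivatives of $h_j$ of order $\lceil\beta\rceil-1$ change by at most
$$
Cc_0\min\{2^{-j\vartheta},\,x2^{j(1-\vartheta)}\}.
$$
This is at most $Cc_0x^\vartheta$. If $\vartheta<1$, its sum over $j$ is also at most $Cc_0x^\vartheta$. The bounds for the derivatives of order $l<\beta$ are summable in $j$.

(c) We use two published results.

* The wavelet characterization of Sobolev spaces [13, Chapter 6]. For $1<t<\infty$, the norm of $W^{\beta,t}(\mathbb R^s)$ is equivalent to $\|(\sum_i4^{j(i)\beta}c_i^2\mathbf 1_{Q_i})^{1/2}\|_t$. Here $c_i$ are the coefficients in the full inhomogeneous basis, normalized like $\psi_i$, and $Q_i$ are the corresponding dyadic cubes.
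* The real interpolation identity $(W^{\beta,2},W^{\beta,\infty})_{1/2,4}=W^{\beta,4}$ on $\mathbb R^s$, which follows from DeVore and Scherer [5] by reiteration.

Let $g=\sum_ia_iu_ie_i$. Its coefficients with respect to $\psi_i$ have modulus $c_0|\mathcal L|^{-1/2}2^{-j\beta}$. Its square function is therefore at most $c_0$ and is supported in a fixed bounded set, so $\|g\|_{W^{\beta,4}}\le Cc_0$. By the interpolation identity, for any $\varsigma\in(0,1)$ we can write $g=g_1+g_2$ with
$$
\|g_1\|_{W^{\beta,\infty}}\le Cc_0/\varsigma,\qquad\|g_2\|_{W^{\beta,2}}\le Cc_0\varsigma.
$$
The wavelet characterization with $t=2$ gives $\sum_iN_{j(i)}z_i(g_2)^2\le C(c_0\varsigma)^2$. Since $N_{j(i)}\ge n$, we get $|z(g_2)|_2\le Cn^{-1/2}$. The Cauchy–Schwarz inequality gives $|z(g_2)|_1\le Cc_0\varsigma|\mathcal L|^{1/2}$.

As $|a|_1\asymp c_0|\mathcal L|^{1/2}$, we may fix $\varsigma$, independently of $c_0$ and $n$, so that $|z(g_2)|_1\le|a|_1/16$. Since $z(g)=au$ and $|a|_2\le Cn^{-1/2}$, it follows that
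$$
|z(g_1)-au|_1\le|a|_1/16,\qquad|z(g_1)|_2\le Cn^{-1/2}.
$$

Finally, multiply $g_1$ by a fixed smooth cutoff equal to $1$ on $\Omega$ and supported in $(-\pi,\pi)^s$. Periodize the product, and let $f$ be its tensor-product Fejér mean of order $m$, restricted to $\Omega$. Then $\|f\|_{W^{\beta,\infty}}\le Cc_0/\varsigma$, so $f\in K_\beta$ for small $c_0$.

The periodized function is Lipschitz, so $\|f-g_1\|_{L^\infty(\Omega)}\le Cm^{-1/2}$. Hence $|z(f)-z(g_1)|_1\le Cdm^{-1/2}$, which is at most $1/n$ when $m$ is a sufficiently large fixed power of $n$. Take $V$ to be the space of trigonometric polynomials of coordinatewise degree at most $m$. ∎
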